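# A strongly convergent proximal point algorithm with prescribed parameters and an almost linear rate under Rockafellar's condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The usual ways of forcing the proximal point algorithm to converge strongly with prescribed parameters destroy its linear rate. We show that almost all of this rate can be kept. We propose an algorithm with one extrapolation term and two correction terms whose iterates all converge strongly, for every maximal monotone operator with a zero in a Hilbert space. Given any sequence $\phi(k)=o(k)$, its parameters can be fixed in advance so that the error is $O(e^{-\phi(k)})$ whenever the zero is unique and the inverse operator is Lipschitz continuous at the origin. We also prove two lower bounds for methods on $\ell^2$ with prescribed coefficients and a fixed proximal parameter. A method that always converges to the projection of its starting point admits no nonincreasing summable error bound, even for the identity operator. A method that is anchored, in a sense covering both Halpern's iteration and ours, cannot converge linearly for all strongly monotone operators.

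**KEYWORDS:** Proximal point algorithm; correction term; moving anchor; strong convergence; convergence rate; Hilbert spaces

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS:** 47H05; 47J25; 90C25; 90C60

## 1. Introduction

Let $H$ be a real Hilbert space and let $A:H\to2^H$ be maximal monotone. We are concerned with the problem

$$\text{find } x^*\in H\quad\text{such that}\quad 0\in A(x^*),\tag{1}$$

whose solution set $S:=A^{-1}(0)$ is assumed to be nonempty. Throughout, $\lambda>0$ is fixed and $J:=(I+\lambda A)^{-1}$.

Rockafellar [2] proved that the proximal point algorithm (PPA) $x_{k+1}=Jx_k$ converges weakly. He also proved that it converges linearly when $A^{-1}$ is Lipschitz continuous at $0$. This condition, recalled in Assumption 3.6, includes uniqueness of the solution. In general strong convergence can fail [3], even for the Cesàro means [4].

The standard remedy is Halpern's iteration [5],

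$$x_{k+1}=\beta_kx_0+(1-\beta_k)Jx_k,\qquad \beta_k\to0,\quad \textstyle\sum_k\beta_k=\infty.\tag{2}$$

With $\beta_k=1/(k+2)$, for example, it converges strongly to the projection $P_Sx_0$ [6]. However, the pull towards the anchor $x_0$ is not summable, and the linear rate is lost. Kim's PPA with inertial and correction terms [7] is a Halpern iteration for $2J-I$ (see [8]), and its error is of exact order $1/k$ when $\lambda A=I$. For the related method of Maingé [9], weak convergence is proved, but no linear rate.

Recently, Izuchukwu, Shehu and Yao [1] studied the algorithm

$$\begin{cases}w_k=y_k+\alpha(y_k-y_{k-1})+\delta(1+\alpha)(w_{k-1}-y_k)-\alpha\delta(w_{k-2}-y_{k-1}),\\ y_{k+1}=Jw_k.\end{cases}\tag{3}$$

They proved weak convergence and, for $\alpha=0$, linear convergence under Rockafellar's condition. For strong convergence they passed to a second algorithm, of viscosity type, which comes with no rate. The same tension appears in the work of Suh, Park and Ryu [10, Section 6]. There, the prescribed anchor coefficient that gives a linear rate is integrable and depends on the modulus of strong monotonicity.

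Other approaches compute their coefficients from the iterates. These include the hybrid projection method [11] and adaptive anchoring. Adaptive rules give strong convergence [12], and linear rates for strongly monotone Lipschitz operators [10, Theorem 7.2] or contractions [13]. This leaves a basic question about methods such as (2) and (3):

*How fast can a strongly convergent proximal point algorithm be if its coefficients are prescribed in advance?*

### 1.1. Contributions

We show that such an algorithm can come arbitrarily close to a linear rate under Rockafellar's condition.

* We introduce a single-loop algorithm that uses two resolvent evaluations per iteration. Its iterates, including all points at which $J$ is evaluated, converge strongly to one solution of (1) (Theorem 3.5).
* For any $\phi(k)=o(k)$, the parameters can be chosen independently of $A$ so that the error is $O(e^{-\phi(k)})$ under Rockafellar's condition. At the same time, the limit can be kept within $\epsilon\operatorname{dist}(x_0,S)$ of $P_Sx_0$, for any preassigned $\epsilon>0$ (Theorem 3.8).
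* These two conclusions cannot be improved within the natural classes. On $\ell^2$, a method with prescribed coefficients that achieves $\epsilon=0$ admits no nonincreasing summable error bound for $A=I$ (Theorem 3.12). No anchored method in the sense of Definition 3.9 converges linearly for all strongly monotone operators (Theorem 3.13).

To our knowledge, no PPA with prescribed coefficients and fixed $\lambda$ was known whose full sequence of evaluations always converges strongly and has even the rate $O(k^{-1-\eta})$, $\eta>0$, under Rockafellar's condition.

Several tools are borrowed. Moving anchors were used for extragradient methods in [14], with a different update. Step 2 of our main proof adapts the averaging argument of nonlinear ergodic theory [15]. The lower bounds use the familiar shift construction of oracle complexity [8,16].

### 1.2. Outline

Section 2 collects the tools we need. Section 3 contains the algorithm, its convergence analysis and the lower bounds. Section 4 gives applications, Section 5 gives two examples, and Section 6 concludes.

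## 2. Preliminaries

**Definition 2.1:** A mapping $T:H\to H$ is *nonexpansive* if it is $1$-Lipschitz. It is *firmly nonexpansive* if $\|Tw-Tz\|^2\le\langle Tw-Tz,w-z\rangle$ for all $w,z\in H$.

The following facts can be found in [17]. Put $R:=I-J$. Then $Rw\in\lambda A(Jw)$ and $S=R^{-1}(0)$. Both $J$ and $R$ are firmly nonexpansive, so

$$\langle Rw-Rz,w-z\rangle\ge\|Rw-Rz\|^2\qquad\forall\,w,z\in H.\tag{4}$$

Every nonexpansive $T:H\to H$ equals $2J-I$ for a unique maximal monotone $A$. Every monotone subset of $H\times H$ is contained in the graph of a maximal monotone operator. The set $S$ is closed and convex, and

$$\langle u-P_Su,\,p-P_Su\rangle\le0\qquad\forall\,u\in H,\ p\in S.\tag{5}$$

**Lemma 2.2:** *If $x_n\rightharpoonup\bar x$ and $Rx_n\to0$, then $\bar x\in S$.*

**Proof:** Take $w=x_n$ and $z=\bar x$ in (4), and let $n\to\infty$. This gives $\|R\bar x\|^2\le0$. ∎

**Lemma 2.3 ([18]):** *Suppose that $t_{n+1}\le(1-\beta_n)t_n+\beta_nb_n+c_n$, where $t_n,c_n\ge0$, $\beta_n\in[0,1]$, $\sum\beta_n=\infty$ and $\sum c_n<\infty$. If $b\geq0$ and $\limsup b_n\le b$, then $\limsup t_n\le b$.*

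The result in [18] is the case $b=0$. The general case follows by applying it to $\max\{t_n-b,0\}$.

**Lemma 2.4 (Hadamard's three-circle theorem):** *Let $q$ be a polynomial and let $M(\rho):=\max\{|q(\zeta)|:\zeta\in\mathbb C,\ |\zeta|=\rho\}$. Then $M(\rho^\nu)\le M(\rho)^\nu M(1)^{1-\nu}$ for $\rho,\nu\in(0,1)$.*

## 3. Proposed method & convergence

**Assumption 3.1:** The sequences $\theta_k\in(0,\frac1{16}]$ and $\beta_k\in(0,\frac12]$ are nonincreasing and tend to $0$, and

$$\sum_{k=0}^\infty\beta_k=\infty,\qquad \Gamma:=\sum_{k=0}^\infty\beta_k\theta_k<\infty.$$

---

**Algorithm 1 (PPA with a corrected anchor)**

1: Choose $\{\theta_k\}$ and $\{\beta_k\}$ as in Assumption 3.1. Take $u_0=x_0\in H$ and $k=0$.

2: Compute

$$\begin{cases}
w_k^\pm=x_k\pm\theta_k(x_k-u_k),\qquad y_k^\pm=Jw_k^\pm,\\[1mm]
x_{k+1}=\beta_ku_k+(1-\beta_k)\dfrac{y_k^++y_k^-}{2},\\[2mm]
u_{k+1}=u_k+\dfrac{\theta_k(1-\theta_k)}2(w_k^+-y_k^+)-\dfrac{\theta_k(1+\theta_k)}2(w_k^--y_k^-).
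\end{cases}\tag{6}$$

3: Increase $k$ by one and return to Step 2.

---

We use the notation

$$d_k:=\theta_k(x_k-u_k),\quad g_k^\pm:=Rw_k^\pm,\quad s_k:=\frac{g_k^++g_k^-}2,\quad r_k:=\frac{g_k^+-g_k^-}2,\quad z_k:=x_k-s_k.$$

Then $z_k=\frac12(y_k^++y_k^-)$, and (6) becomes

$$x_{k+1}=z_k+\beta_k(u_k-z_k),\qquad u_{k+1}=u_k+\theta_k(r_k-\theta_ks_k).\tag{7}$$

**Remark 3.2:** Setting $\theta_k=0$ in (6) gives (2). For $\theta_k>0$ we have $u_{k+1}=u_k-\theta_k^2\widetilde R_k$, where $\widetilde R_k:=s_k-r_k/\theta_k$. This vector is the value at $u_k$ of the affine interpolant of $R$ through $w_k^-$ and $w_k^+$. Thus the anchor takes a relaxed proximal step, with its residual extrapolated from two points close to $x_k$. Under Rockafellar's condition this drives the anchor to the solution, so that the pull $\beta_k(u_k-z_k)$ no longer limits the rate.

### 3.1. Strong convergence

For $p\in S$, define

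$$X_k:=\|x_k-p\|^2,\quad U_k:=\|u_k-p\|^2,\quad \sigma_k^\pm:=\langle g_k^\pm,w_k^\pm-p\rangle,\quad\sigma_k:=\frac{\sigma_k^++\sigma_k^-}2,\quad\Delta_k:=\langle r_k,d_k\rangle.$$

Applying (4) to the pairs $(w_k^+,w_k^-)$ and $(w_k^\pm,p)$ gives

$$\Delta_k\ge0,\qquad\sigma_k^\pm\ge\|g_k^\pm\|^2,\qquad\sigma_k=\langle s_k,x_k-p\rangle+\Delta_k\ge\|s_k\|^2+\|r_k\|^2.\tag{8}$$

**Lemma 3.3:** *Under Assumption 3.1, for every $p\in S$ and $k\ge0$,*

$$U_{k+1}\le U_k+3\theta_k\sigma_k-\tfrac32\Delta_k,\tag{9}$$

$$\|z_k-p\|^2\le X_k-\sigma_k+2\Delta_k,\tag{10}$$

$$X_{k+1}\le(1-\beta_k)X_k+\beta_kU_k-\tfrac12\sigma_k+2\Delta_k.\tag{11}$$

**Proof:** For either sign,

$$u_k-p=(w_k^\pm-p)-\frac{1\pm\theta_k}{\theta_k}\,d_k.$$

We pair $g_k^+$ with the first of these expressions and $g_k^-$ with the second. By (6) and (8),

$$\begin{aligned}2\langle u_{k+1}-u_k,u_k-p\rangle&=\theta_k(1-\theta_k)\sigma_k^+-\theta_k(1+\theta_k)\sigma_k^--2(1-\theta_k^2)\Delta_k\\&\le2\theta_k\sigma_k-\tfrac32\Delta_k.\end{aligned}$$

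By (7) and (8), $\|u_{k+1}-u_k\|^2\le2\theta_k^2\sigma_k\le\theta_k\sigma_k$. These two estimates give (9). Next,

$$\|z_k-p\|^2=X_k-2(\sigma_k-\Delta_k)+\|s_k\|^2,$$

so (10) follows from (8). Finally, (11) follows from (10), the convexity of $\|\cdot\|^2$ and $\beta_k\le\frac12$. ∎

In this subsection, $C$ denotes positive constants that depend only on an upper bound for $\Gamma$. Its value may change from line to line. We put

$$\varepsilon_m:=\theta_m+\sum_{k\ge m}\beta_k\theta_k,$$

so that $\varepsilon_m\to0$.

**Lemma 3.4:** *Under Assumption 3.1, for every $p\in S$ and $m\ge0$,*

$$\sup_k\,(U_k+X_k)\le CX_0,\qquad\sum_{k\ge0}\Delta_k\le CX_0,\qquad\sum_{k\ge m}\theta_k\sigma_k\le C\varepsilon_mX_0.$$

**Proof:** Let $W_k:=U_k+8\theta_kX_k$. Since $\theta_{k+1}\le\theta_k\le\frac1{16}$, inequalities (9) and (11) give

$$W_{k+1}\le(1+8\beta_k\theta_k)W_k-\tfrac12\Delta_k.$$

Hence $U_k\le W_k\le e^{8\Gamma}W_0\le CX_0$. Summing the same inequality gives $\sum\Delta_k\le CX_0$. By (11), induction and $X_0=U_0$,

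$$X_k\le\sup_jU_j+2\sum_{j<k}\Delta_j\le CX_0.$$

Finally, multiplying (11) by $2\theta_k$ yields

$$\theta_k\sigma_k\le2(\theta_kX_k-\theta_{k+1}X_{k+1})+2\beta_k\theta_kU_k+4\theta_k\Delta_k.$$

Summing over $k\ge m$ proves the last assertion. ∎

**Theorem 3.5:** *Let $A$ be maximal monotone with $S\ne\emptyset$, and let Assumption 3.1 hold. Then the sequences $\{x_k\}$, $\{w_k^\pm\}$ and $\{y_k^\pm\}$ of Algorithm 1 converge strongly to the same point $x^*\in S$. Moreover,*

$$\|x^*-P_Su_m\|\le C\sqrt{\varepsilon_m}\,\operatorname{dist}(x_0,S)\qquad\forall\,m\ge0.\tag{12}$$

**Proof:** Let $D:=\operatorname{dist}(x_0,S)$ and $p_0:=P_Sx_0$. Fix $m$ and take $p:=P_Su_m$. Lemma 3.4, applied to $p_0$, gives $\|p-p_0\|\le\|u_m-p_0\|\le CD$. Hence $\|x_0-p\|\le CD$. Applying the lemma to $p$, we see that all the points $x_k,u_k,w_k^\pm,y_k^\pm,z_k$ lie within distance $CD$ of $p$, and that

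$$\sum_{k\ge m}\theta_k\sigma_k\le CD^2\varepsilon_m.\tag{13}$$

*Step 1: up to a small error, the anchor moves by a positive combination of residuals.* Put $\alpha_k:=\theta_k(1+\theta_k)$. Since $r_k=g_k^+-s_k$, (7) gives

$$u_{k+1}-u_k=\theta_kg_k^+-\alpha_ks_k,\qquad s_k=(x_k-x_{k+1})+\beta_k(u_k-z_k).\tag{14}$$

The sequence $\{\alpha_k\}$ is nonincreasing, so summation by parts yields

$$\Big\|\sum_{k=m}^{n-1}\alpha_k(x_k-x_{k+1})\Big\|\le2\alpha_m\sup_k\|x_k-p\|\le CD\theta_m.$$

Also, $\sum_{k\ge m}\alpha_k\beta_k\|u_k-z_k\|\le CD\varepsilon_m$. Therefore, for $n\ge m$,

$$u_n-u_m=\sum_{k=m}^{n-1}\theta_kg_k^++v_n,\qquad\|v_n\|\le CD\varepsilon_m.\tag{15}$$

*Step 2: earlier residuals tested against later iterates.* Let $m\le k<n$. Apply (4) to the pairs $(w_n^+,w_k^+)$ and $(w_n^-,w_k^+)$, and average. This gives

$$\langle s_n-g_k^+,x_n-w_k^+\rangle+\Delta_n\ge\|s_n-g_k^+\|^2.$$

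We also have

$$2\langle s_n,x_n-w_k^+\rangle=\|x_n-w_k^+\|^2-\|z_n-w_k^+\|^2+\|s_n\|^2$$

and $\|s_n\|^2\le2\|s_n-g_k^+\|^2+2\|g_k^+\|^2$. Consequently,

$$2\langle g_k^+,x_n-w_k^+\rangle\le\|x_n-w_k^+\|^2-\|z_n-w_k^+\|^2+2\Delta_n+2\|g_k^+\|^2.$$

Add $2\sigma_k^+$ to both sides. Since $\|g_k^+\|^2\le\sigma_k^+\le2\sigma_k$ and $\|x_{n+1}-z_n\|\le CD\beta_n$, we obtain

$$2\langle g_k^+,x_n-p\rangle\le\|x_n-w_k^+\|^2-\|x_{n+1}-w_k^+\|^2+2\Delta_n+CD^2\beta_n+8\sigma_k.\tag{16}$$

For $n\ge m$, define

$$\pi_n:=\beta_n\sum_{k<n}\theta_k,\qquad Q_n:=\beta_n\sum_{k=m}^{n-1}\theta_k\|x_n-w_k^+\|^2.$$

Writing $\pi_n=\sum_{k<n}(\beta_n/\beta_k)\beta_k\theta_k$, we see that $\pi_n\le\Gamma$, and that $\pi_n\to0$ by dominated convergence. Hence $0\le Q_n\le CD^2\pi_n\to0$. Since $\beta_{n+1}\le\beta_n$,

$$Q_{n+1}\le\beta_n\sum_{k=m}^{n-1}\theta_k\|x_{n+1}-w_k^+\|^2+CD^2\beta_n\theta_n.$$

Multiply (16) by $\beta_n\theta_k$ and sum over $k=m,\dots,n-1$. By (13) and (15),

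$$2\beta_n\langle u_n-u_m,x_n-p\rangle\le Q_n-Q_{n+1}+2\Gamma\Delta_n+CD^2\beta_n(\theta_n+\pi_n+\varepsilon_m).\tag{17}$$

*Step 3: a Halpern-type recursion with the fixed anchor $u_m$.* Expand the square of $x_{n+1}-p=(1-\beta_n)(z_n-p)+\beta_n(u_n-p)$ and use $z_n=x_n-s_n$. This gives

$$X_{n+1}\le(1-\beta_n)\|z_n-p\|^2+2\beta_n\langle u_n-p,x_n-p\rangle+CD\beta_n\|s_n\|+CD^2\beta_n^2.$$

By Young's inequality and (8), the third term is at most $\frac14\sigma_n+CD^2\beta_n^2$. Thus (10) yields

$$X_{n+1}\le(1-\beta_n)X_n-\tfrac14\sigma_n+2\Delta_n+2\beta_n\langle u_n-p,x_n-p\rangle+CD^2\beta_n^2.$$

Put $t_n:=X_n+Q_n$ and

$$h_n:=2\langle u_m-p,x_n-p\rangle-\frac{\sigma_n}{4\beta_n}.$$

Using (17) and $Q_n\le CD^2\pi_n$, we arrive at

$$t_{n+1}\le(1-\beta_n)t_n+\beta_n\big[h_n+CD^2(\beta_n+\theta_n+\pi_n+\varepsilon_m)\big]+2(1+\Gamma)\Delta_n.\tag{18}$$

We claim that $\limsup h_n\le0$. Otherwise $h_n\ge c>0$ along a subsequence, and we may assume that $x_n\rightharpoonup\bar x$ along it. On this subsequence $\sigma_n\le CD^2\beta_n\to0$, so

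$$\|Rx_n\|\le\|g_n^+\|+\|d_n\|\le\sqrt{2\sigma_n}+CD\theta_n\to0.$$

By Lemma 2.2, $\bar x\in S$. Then (5) gives $c\le2\langle u_m-p,\bar x-p\rangle\le0$, a contradiction.

*Step 4: conclusion.* Since $\sum\Delta_n<\infty$, Lemma 2.3 applied to (18) gives

$$\limsup_{n\to\infty}\|x_n-P_Su_m\|^2\le CD^2\varepsilon_m.$$

Here $m$ is arbitrary and $\varepsilon_m\to0$. Hence $\{x_n\}$ is a Cauchy sequence, and its limit $x^*$ satisfies (12). In particular $P_Su_m\to x^*$, so $x^*\in S$. Finally, $d_k\to0$ implies that $w_k^\pm\to x^*$ and $y_k^\pm\to Jx^*=x^*$. ∎

### 3.2. Almost linear convergence

The following is Rockafellar's condition [2]. It is also the hypothesis of [1, Theorem 3.7].

**Assumption 3.6:** $S=\{x^*\}$, and there are $a,\tau>0$ such that $\|x-x^*\|\le a\|v\|$ whenever $v\in A(x)$ and $\|v\|\le\tau$.

**Theorem 3.7:** *Let $A$ be maximal monotone. Let Assumptions 3.1 and 3.6 hold, and suppose that $\beta_k/\theta_k^2\to0$. Put $\kappa:=1+a/\lambda$. Then the distances from $x_k$, $u_k$, $w_k^\pm$ and $y_k^\pm$ to $x^*$ are all*

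$$O\Big(\exp\Big(-\frac1{100\kappa^2}\sum_{j<k}\theta_j^2\Big)\Big).\tag{19}$$

**Proof:** Take $p=x^*$ and put $E_k:=U_k+\frac12X_k$. By (9), (11) and $\theta_k\le\frac1{16}$,

$$E_{k+1}\le E_k+\tfrac12\beta_kU_k-\tfrac1{16}\sigma_k.\tag{20}$$

We have $g_k^\pm/\lambda\in A(y_k^\pm)$, and $g_k^\pm\to0$ by Theorem 3.5. So, for all large $k$, Assumption 3.6 gives

$$\|w_k^\pm-x^*\|\le\|g_k^\pm\|+\|y_k^\pm-x^*\|\le\kappa\|g_k^\pm\|.$$

By (8) and the parallelogram law,

$$\kappa^2\sigma_k\ge X_k+\theta_k^2\|x_k-u_k\|^2\ge\tfrac25\theta_k^2E_k.$$

The last inequality holds because $U_k\le2X_k+2\|x_k-u_k\|^2$. Hence, for all large $k$,

$$E_{k+1}\le\Big(1+\frac{\beta_k}2-\frac{\theta_k^2}{40\kappa^2}\Big)E_k\le\exp\Big(-\frac{\theta_k^2}{50\kappa^2}\Big)E_k.$$

Each distance in the statement is at most a constant multiple of $\sqrt{E_k}$, which proves (19). ∎

For example, for any $\eta>0$ one may take

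$$\theta_k=\frac1{16\log^{\eta}(k+e)},\qquad\beta_k=\frac1{(k+e)\log(k+e)}.$$

The rate is then $O(\exp(-ck/\log^{2\eta}k))$ with $c=c(\kappa)>0$. The next theorem, our main result, shows that every subexponential rate can be reached.

**Theorem 3.8:** *Let $\phi(k)\ge0$ satisfy $\phi(k)/k\to0$, and let $\epsilon>0$. There are sequences $\{\theta_k\}$ and $\{\beta_k\}$, depending only on $\phi$ and $\epsilon$, such that the following hold for every maximal monotone $A$ with $S\neq\emptyset$ and every $x_0\in H$.*

*(i) The sequences $\{x_k\}$, $\{w_k^\pm\}$ and $\{y_k^\pm\}$ of Algorithm 1 converge strongly to a point $x^*\in S$ with $\|x^*-P_Sx_0\|\le\epsilon\operatorname{dist}(x_0,S)$.*

*(ii) If Assumption 3.6 holds, then their distances to $x^*$ are $O(e^{-\phi(k)})$. The implied constant may depend on the problem.*

**Proof:** Define

$$\vartheta_k:=\Big(\frac1{k+1}+\sup_{j>k}\frac{\phi(j)}j\Big)^{1/4},\qquad\theta_k:=c\,\vartheta_k,$$

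where $c>0$ is so small that $\theta_0\le\frac1{16}$. Then $\theta_k$ decreases to $0$. Choose integers $0=n_0<n_1<\cdots$ with $n_{j+1}\ge2n_j+2$ and $\vartheta_{n_j}\le2^{-j}\vartheta_0$. Put

$$\beta_k:=1/n_{j+1}\qquad\text{for }n_j\le k<n_{j+1}.$$

The sum of $\beta_k$ over each of these blocks lies in $[\frac12,1]$. Hence $\sum\beta_k=\infty$ and $\Gamma\le\sum_j\theta_{n_j}\le2\theta_0\le1$, so Assumption 3.1 holds. The constant in (12) is then absolute, and $\varepsilon_0\le3\theta_0$. Taking $m=0$ in Theorem 3.5 and $c$ sufficiently small proves (i).

Next, $\beta_k\le1/(k+1)$ and $\theta_k^2\ge c^2/\sqrt{k+1}$, so Theorem 3.7 applies. Since $\vartheta_{k-1}^4\ge\phi(k)/k$,

$$\sum_{j<k}\theta_j^2\ge c^2k\,\vartheta_{k-1}^2\ge\frac{c^2}{\vartheta_{k-1}^2}\,\phi(k).$$

For large $k$ the right-hand side is at least $100\kappa^2\phi(k)$. This proves (ii). ∎

Since $\phi$ is arbitrary, the same statement holds if one counts resolvent evaluations instead of iterations.

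### 3.3. Lower bounds

In this subsection $H=\ell^2$, which we identify with any separable infinite-dimensional Hilbert space.

**Definition 3.9:** A *prescribed method* is given by real numbers $h_{kj}$ that do not depend on $A$ or on the starting point $w_0$. It generates

$$w_k=w_0-\sum_{j<k}h_{kj}Rw_j,\qquad y_k=Jw_k.\tag{21}$$

It is *anchored* if there are finite sums $u_m=w_0-\sum_jc_{mj}Rw_j$ with prescribed coefficients, and numbers $\delta_m\to0$, with the following property. For every maximal monotone $A$ with $S\ne\emptyset$ and every $w_0$, the sequence $\{y_k\}$ converges strongly to a point $x^*\in S$, and

$$\|x^*-P_Su_m\|\le\delta_m\operatorname{dist}(w_0,S)\qquad\forall\,m.$$

The form (21) allows any number of inertial, relaxation, correction and anchoring terms, with coefficients of either sign. It includes (2), (3) and the methods of [7,9], when these are started from a single point.

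Any prescribed method that always converges strongly to $P_Sw_0$ is anchored, with $u_m=w_0$. Algorithm 1, with its evaluations listed consecutively, is anchored by (12).

Let $V$ be the right shift on $\ell^2$, so that $Ve_i=e_{i+1}$ for the standard basis $e_0,e_1,\dots$.

**Lemma 3.10:** *Let $0<\gamma<1$ and $\rho\ge0$. Run a prescribed method with $2J-I=\gamma V$ from the point $w_0=\rho\sqrt{1-\gamma^2}\,(1,\gamma,\gamma^2,\dots)$. Then $\|w_0\|=\rho$, $\|Rw_0\|=\frac\rho2\sqrt{1-\gamma^2}$, and*

$$\langle Rw_k,y_k\rangle\ge\tfrac14\rho^2(1-\gamma^2)\gamma^{2k}\qquad\forall\,k\ge0.$$

**Proof:** Here $R=\frac12(I-\gamma V)$, and $Rw_0=\frac\rho2\sqrt{1-\gamma^2}\,e_0$. By induction, $w_k-w_0\in\operatorname{span}\{e_0,\dots,e_{k-1}\}$. Hence $\|w_k\|^2\ge\rho^2\gamma^{2k}$. It remains to note that $\langle Rw_k,Jw_k\rangle=\frac14(1-\gamma^2)\|w_k\|^2$. ∎

The next lemma shows that a slowly converging component can hide a second solution from the method.

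**Lemma 3.11:** *Let $\xi\in(-1,1)$, and let $T$ be a linear nonexpansive mapping on $\ell^2$. Run a prescribed method on $\mathbb R\oplus\ell^2$ with $2J-I=\xi\oplus T$. Write $Rw_k=(g_k',g_k'')$ and $y_k=(y_k',y_k'')$, and suppose that*

$$\langle g_k'',y_k''\rangle\ge|g_k'|\qquad\forall\,k\ge0.\tag{22}$$

*Then there is a maximal monotone operator $\widetilde A$ whose zero set $\widetilde S$ contains both $0$ and $p^\circ:=(1,0)$, and for which the method generates the same iterates from the same starting point.*

**Proof:** The pairs $(y_k,Rw_k/\lambda)$ and $(0,0)$ lie in the graph of the original operator. Since $g_k'y_k'\ge0$, condition (22) gives

$$\langle Rw_k,y_k-p^\circ\rangle=g_k'y_k'+\langle g_k'',y_k''\rangle-g_k'\ge0.$$

These pairs therefore still form a monotone set after $(p^\circ,0)$ is added. Let $\widetilde A$ be a maximal monotone extension of this set. Its resolvent maps $w_k$ to $y_k$ for every $k$, so by induction the iterates are unchanged. ∎

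**Theorem 3.12:** *Suppose that a prescribed method satisfies $y_k\rightharpoonup P_Sw_0$ for every maximal monotone $A$ on $\ell^2$ with $S\ne\emptyset$ and every $w_0$. Then its iterates for $A=I$ on $\mathbb R$, started at $w_0=1$, satisfy*

$$\sum_{k=0}^\infty\ \sup_{j\ge k}|y_j|=\infty.$$

*In particular, their error is not $O(k^{-1-\eta})$ for any $\eta>0$.*

**Proof:** Suppose that $b_k:=\sup_{j\ge k}|y_j|$ is summable. For $i\ge0$, put

$$\gamma_i^2:=1-2^{-i-2},\qquad\rho_i^2:=2^{i+5}\lambda\,b_{2^i-1}.$$

By Cauchy condensation, $\sum\rho_i^2<\infty$. Let $T:=\bigoplus_i\gamma_iV$, and let $v$ be the direct sum of the corresponding starting points from Lemma 3.10.

Run the method as in Lemma 3.11, with $\xi=(1-\lambda)/(1+\lambda)$ and $w_0=(1,v)$. The method acts separately on the summands, and the first one is the problem $A=I$. Thus $|g_k'|\le\lambda b_k$.

Given $k$, choose $i$ with $2^i-1\le k<2^{i+1}-1$. Bernoulli's inequality gives $\gamma_i^{2k}\ge\frac12$. Every summand contributes a nonnegative amount to $\langle g_k'',y_k''\rangle$, so Lemma 3.10 yields

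$$\langle g_k'',y_k''\rangle\ge2^{-i-5}\rho_i^2=\lambda b_{2^i-1}\ge|g_k'|.$$

Hence Lemma 3.11 applies. The original operator has the unique zero $0$, so $y_k\rightharpoonup0$. The same iterates are generated for $\widetilde A$, and therefore $P_{\widetilde S}w_0=0$. This is impossible, because $p^\circ\in\widetilde S$ and $\|w_0-p^\circ\|<\|w_0\|$. ∎

For the last result of this section, let $A_0$ be the operator with $2J-I=\frac12V$, that is,

$$\lambda A_0=(I-\tfrac12V)(I+\tfrac12V)^{-1}.$$

It is linear and bounded. It is also strongly monotone, since $\langle Rw,Jw\rangle=\frac3{16}\|w\|^2\ge\frac13\|Jw\|^2$. In particular, it satisfies Assumption 3.6.

**Theorem 3.13:** *No anchored prescribed method on $\ell^2$ converges R-linearly for the operator $A_0$ and the starting point $e_0$.*

**Proof:** By (21), there are real polynomials $q_k$, depending only on the method, such that $y_k=q_k(T)w_0$ whenever $T=2J-I$ is linear.

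For $T=V$, the sequence $\{y_k\}$ is bounded for every $w_0$. The uniform boundedness principle gives $\|q_k(V)\|\le M$ for some $M$ and all $k$. Every $\zeta\in\mathbb C$ with $|\zeta|<1$ is an eigenvalue of the complexification of $V^*$. Hence

$$|q_k(\zeta)|\le M\qquad\text{for }|\zeta|\le1.$$

Suppose that the convergence for $A_0$ is R-linear. After increasing $M$, we have $\|q_k(\frac12V)e_0\|\le Me^{-ck}$ for all $k$, with some $c>0$. If $q_k(\zeta)=\sum_jq_{kj}\zeta^j$, this means that $\sum_jq_{kj}^24^{-j}\le M^2e^{-2ck}$. By the Cauchy–Schwarz inequality, $|q_k(\zeta)|\le2Me^{-ck}$ for $|\zeta|=\frac14$.

Let $N>\max\{1,c\}$ and $\xi:=4^{-1/N}$. Lemma 2.4 gives

$$|q_k(\xi)|\le2Me^{-ck/N}.\tag{23}$$

Put $\gamma^2:=e^{-c/N}$ and $\rho^2:=16M/c$, and let $v$ be the corresponding starting point from Lemma 3.10. Run the method with $2J-I=\xi\oplus\gamma V$ from $w_0=(1,v)$. The norm $L:=\|w_0\|=\sqrt{1+\rho^2}$ does not depend on $N$.

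We have $\frac{1-\xi}{1+\xi}=\tanh\frac{\log2}N\le\frac1N$ and $1-\gamma^2\ge\frac c{2N}$. By (23) and Lemma 3.10,

$$|g_k'|=\frac{1-\xi}{1+\xi}\,|q_k(\xi)|\le\frac{2M}Ne^{-ck/N}\le\langle g_k'',y_k''\rangle.$$

Thus Lemma 3.11 provides an operator $\widetilde A$ with the same iterates, and hence the same points $u_m$. The iterates converge to $0$, the only zero of the original operator. Applying the anchoring property to $\widetilde A$ shows that $z:=P_{\widetilde S}u_m$ satisfies $\|z\|\le\delta_mL$. Since $p^\circ\in\widetilde S$, (5) gives

$$\langle u_m,p^\circ\rangle\le\langle z,u_m+p^\circ\rangle\le\delta_mL\,(\|u_m\|+1).\tag{24}$$

Now fix $m$ and let $N\to\infty$. Each $Rw_j$ is obtained by applying a fixed polynomial in the contraction $\xi\oplus\gamma V$ to $Rw_0$. Hence $\|u_m-w_0\|\le C_m\|Rw_0\|$, with $C_m$ independent of $N$. Also,

$$4\|Rw_0\|^2=(1-\xi)^2+\rho^2(1-\gamma^2)\to0.$$

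Since $\langle w_0,p^\circ\rangle=1$, inequality (24) yields $1\le\delta_mL(L+1)$. This contradicts $\delta_m\to0$. ∎

**Remark 3.14:** Theorems 3.8 and 3.13 locate the threshold for anchored prescribed methods under Assumption 3.6. Every rate $e^{-\phi(k)}$ with $\phi(k)=o(k)$ is attained by some such method. R-linear convergence for all these operators is attained by none, even with a factor depending on the operator.

Both lower bounds concern the whole sequence of resolvent evaluations. If only selected outputs are counted, one can run (2) in the background and occasionally apply many proximal steps to its current iterate. The background iterates then remain slow. Algorithm 1 needs no such selection.

## 4. Applications

Throughout this section, $\phi(k)=o(k)$ is given and the parameters are those of Theorem 3.8. They do not depend on the constants $\mu$ and $\ell$ below.

### 4.1. Application to mixed variational inequalities

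Let $K\subset H$ be nonempty, closed and convex. Let $f:H\to\mathbb R$ be convex and continuous, and let $F:H\to H$ be monotone and continuous. We seek $x^*\in K$ such that

$$f(x)-f(x^*)+\langle F(x^*),x-x^*\rangle\ge0\qquad\forall\,x\in K.\tag{25}$$

This is (1) for the maximal monotone operator $A=F+\partial f+N_K$, where $N_K$ is the normal cone. In (6), $y_k^\pm$ is the unique $y\in K$ satisfying

$$f(x)-f(y)+\langle F(y)+\lambda^{-1}(y-w_k^\pm),x-y\rangle\ge0\qquad\forall\,x\in K.$$

**Theorem 4.1:** *If (25) has a solution, then $\{y_k^\pm\}$ converges strongly to a solution. If $F$ is also $\mu$-strongly monotone for some $\mu>0$, then the error is $O(e^{-\phi(k)})$.*

**Proof:** Apply Theorem 3.8. In the second case, $v\in A(x)$ implies $\mu\|x-x^*\|^2\le\langle v,x-x^*\rangle$. So Assumption 3.6 holds with $a=1/\mu$. ∎

### 4.2. Application to convex minimization

**Theorem 4.2:** *Let $f:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and suppose that it has a minimizer. Then the sequence $\{x_k\}$ of Algorithm 1, with $J=\operatorname{prox}_{\lambda f}$, converges strongly to a minimizer $x^*$. If $f(x)\ge f(x^*)+\mu\|x-x^*\|^2$ for some $\mu>0$ and all $x$, then the error is $O(e^{-\phi(k)})$.*

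**Proof:** Apply Theorem 3.8 to $A=\partial f$. In the second case, $v\in\partial f(x)$ implies

$$\mu\|x-x^*\|^2\le f(x)-f(x^*)\le\langle v,x-x^*\rangle,$$

so Assumption 3.6 holds. ∎

### 4.3. Application to Douglas–Rachford splitting

Let $B_1,B_2$ be maximal monotone. Put $J_i:=(I+\lambda B_i)^{-1}$ and

$$G:=\tfrac12\big(I+(2J_1-I)(2J_2-I)\big).$$

The Douglas–Rachford operator $G$ is the resolvent of a maximal monotone operator, and $J_2$ maps its fixed points onto the zeros of $B_1+B_2$ [19,20]. Iterating $G$ gives only weak convergence in general [21].

**Theorem 4.3:** *Suppose that $B_1+B_2$ has a zero, and run Algorithm 1 with $G$ in place of $J$. Then $\{J_2x_k\}$ converges strongly to a zero of $B_1+B_2$. If $B_2:H\to H$ is also $\mu$-strongly monotone and $\ell$-Lipschitz, then the error is $O(e^{-\phi(k)})$.*

**Proof:** The first assertion follows from Theorem 3.8(i), since $J_2$ is nonexpansive. In the second case, let $y=J_2w$ and $y'=J_2w'$. Then

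$$\begin{aligned}\|(2y-w)-(2y'-w')\|^2&=\|w-w'\|^2-4\lambda\langle B_2y-B_2y',y-y'\rangle\\&\le\Big(1-\frac{4\lambda\mu}{(1+\lambda\ell)^2}\Big)\|w-w'\|^2.\end{aligned}$$

Hence $G$ is a contraction with some factor $q<1$. Its fixed point $x^*$ is unique, and

$$\|Gw-x^*\|\le\frac q{1-q}\|w-Gw\|\qquad\forall\,w\in H.$$

This is Assumption 3.6 for the operator whose resolvent is $G$, so Theorem 3.8(ii) applies. ∎

## 5. Illustrations

The following examples are analytic. Our rates are asymptotic and the constants have not been optimized, so we make no claim about performance at moderate accuracy.

**Example 5.1:** If $A$ is linear, then $s_k=Rx_k$ and $r_k=Rd_k$. Algorithm 1 reduces to

$$u_{k+1}=(1-\theta_k^2)u_k+\theta_k^2Ju_k,\qquad x_{k+1}=\beta_ku_k+(1-\beta_k)Jx_k.$$

For $H=\mathbb R$, $\lambda A=I$ and $x_0=1$, we get $u_k=\prod_{j<k}(1-\theta_j^2/2)$. So the exponent in (19) has the correct order. On the same problem, iteration (2) satisfies $x_{k+1}\ge\beta_k$, and its errors are not summable.

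**Example 5.2:** Uniqueness of the solution cannot be dropped from Theorem 3.7. Let $H=\mathbb R$, $S=(-\infty,0]$, $A=N_S$ and $x_0=1$. Then $Rw=\operatorname{dist}(w,S)$, so a global error bound holds.

Since $g_k^+\ge0$, relation (15) with $m=0$ gives $u_k\ge1-C\varepsilon_0\ge\frac12$, provided that $\varepsilon_0$ is small. Also $z_k\le0$. By (14),

$$\sum_{k<n}s_k\ge x_0-x_n+\frac12\sum_{k<n}\beta_k\to\infty.$$

Thus the numbers $\operatorname{dist}(w_k^+,S)+\operatorname{dist}(w_k^-,S)$ are not summable. On this problem the anchor stays away from $S$, as it does in (2).

## 6. Conclusion

Strong convergence and a fast rate do not require two different algorithms, nor coefficients computed from the iterates. Algorithm 1 converges strongly for every maximal monotone operator with a zero. With suitable prescribed parameters, it attains any given subexponential rate under Rockafellar's condition.

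For prescribed methods on $\ell^2$ with a fixed proximal parameter, we identified two limits. Always converging to the exact projection of the starting point rules out every nonincreasing summable error bound. Being anchored rules out linear convergence for all strongly monotone operators.

We have not determined whether a prescribed method that is not anchored can always converge strongly and also converge R-linearly under Assumption 3.6.
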